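\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\usepackage[in]{fullpage}
\usepackage[T1]{fontenc}

\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}

\newcommand{\E}{{\mathbb E}}
\newcommand{\Fq}{{\mathbb F}_q}
\newcommand{\X}{{\cal X}}
\newcommand{\D}{{\cal D}}
\newcommand{\F}{{\cal F}}
\newcommand{\LL}{{\cal L}}
\newcommand{\MM}{{\cal M}}
\newcommand{\Net}{\mathrm{Net}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}[1]{{\mathbb I}\left[{#1}\right]}
\newcommand{\br}[1]{\left({#1}\right)}
\newcommand{\bs}[1]{\left[{#1}\right]}
\newcommand{\norm}[1]{\left\|{#1}\right\|}
\newcommand{\ip}[2]{\left\langle{#1},{#2}\right\rangle}

\title{Four Points are Necessary and Sufficient for Two-Stage Multiple Kernel Learning, at a Doubly Exponential Cost in Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
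\maketitle

\begin{abstract}
We determine when a two-stage method, promised only that some combination of $p$ base kernels is good at margin $\gamma$, can output a good kernel whose margin does not depend on $p$. Kernel statistics of pairs and triples of points, which underlie TS-MKL and centered alignment, cannot achieve this, whereas statistics of four points can. The best margin attainable with four points is $\exp(-\exp(\gamma^{-\Theta(1)}))$, and this remains so with as many as $\gamma^{-1/3}$ points.
\end{abstract}

\section{Introduction}
A two-stage method for multiple kernel learning first chooses a combination of base kernels using a criterion that involves no classifier, and then trains a classifier with the chosen kernel. The main examples are target alignment \cite{alignment}, centered alignment \cite{centered} and the TS-MKL framework of Kumar \emph{et al.} \cite{two-stage}.

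Let $K_1,\ldots,K_p$ be Mercer kernels on a domain $\X$ with $K_i(x,x) \leq 1$, and let $\Phi_1,\ldots,\Phi_p$ be measurable feature maps for them into separable Hilbert spaces. We scale combinations to lie in the probability simplex $\Delta_p$. For $\mu \in \Delta_p$, the kernel $K_\mu = \sum_i \mu_iK_i$ has the feature map $\Phi_\mu = \bigoplus_i\sqrt{\mu_i}\,\Phi_i$. Given a distribution $\D$ on $\X \times \{\pm 1\}$, put
\[
\LL_\D(\mu,\gamma) := \min_{\norm{w} \leq 1}\ \E_{(x,y) \sim \D}\bs{1 - \frac{y\ip{w}{\Phi_\mu(x)}}{\gamma}}_+ .
\]
Following \cite{sim,srebro}, we call $K_\mu$ \emph{$(\epsilon,\gamma)$-kernel good} if $\LL_\D(\mu,\gamma) \leq \epsilon$.

Kar \cite{kar} proved that $L_1$ regularized TS-MKL outputs a good kernel at a margin that does not depend on $p$. His hypothesis is \emph{combination goodness}: the pairwise loss $\E\bs{1 - yy'K_\mu(x,x')}_+$ must be small for some $\mu \geq 0$ of bounded $L_1$ norm. This is much stronger than kernel goodness, and \cite[Section 5]{kar} asks whether the proofs or the algorithms can be changed to work from kernel goodness alone. If dependence on $p$ is allowed there is a trivial answer, since the uniform combination is $(\epsilon,\gamma/\sqrt p)$-kernel good whenever some combination is $(\epsilon,\gamma)$-kernel good. One-stage methods \cite{lanckriet}, which optimize the classifier along with $\mu$, keep the margin $\gamma$. The question is thus whether a two-stage criterion can remove the dependence on $p$, and at what cost.

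We answer it for all criteria built from kernel statistics of a bounded number of points. With at most three points, no criterion beats the uniform combination in the worst case by more than a constant factor. With four points, one can discard all but a bounded number of kernels, whatever $p$ and $\D$ may be, and still retain a nearly optimal combination. That number is doubly exponential in a power of $1/\gamma$, and we prove that it has to be.

We know of no earlier guarantee of this kind for arbitrary base kernels. Kothari and Livni \cite{kothari} obtain a universal kernel for the special family of Euclidean kernels. Kong and Valiant \cite{kong} use low order moments to estimate the error of the best linear predictor under distributional assumptions. The closest lower bound is the exponential one of Dagan and Feldman \cite{dagan} for learning large margin halfspaces with non-adaptive statistical queries (see \cite{ghazi} for queries on tuples). Their queries see the coordinates of a point and are answered approximately. Our statistics see only labels and kernel values, but are exact and unlimited in number.

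\section{Learning a \emph{Good} Kernel from $k$ Points at a Time}
Draw $(x_1,y_1),\ldots,(x_k,y_k)$ independently from $\D$. The \emph{profile of order $k$} of $\D$ is the joint law of the labels $y_1,\ldots,y_k$ and of the $p$ Gram matrices $(K_i(x_a,x_b))_{a,b \leq k}$. A \emph{rule of order $k$} is any map, possibly randomized, from this profile to a combination $\mu \in \Delta_p$ or to a list of kernels. It may know the kernels and all the parameters, and its running time is unrestricted.

Every population criterion in the K-space of \cite{two-stage}, with any loss and any regularizer, gives a rule of order two, and so does target alignment. Centered alignment has order three, since centering brings in the averages $\E\bs{K_i(x_1,x_2)K_j(x_1,x_3)}$.

Fix $0 < \epsilon_0 < \epsilon_1 < 1$. Say that order $k$ \emph{converts $\gamma$ to $\gamma'$} if, for every finite family of base kernels, there is a rule of order $k$ with the following property: whenever some combination is $(\epsilon_0,\gamma)$-kernel good, the output is $(\epsilon_1,\gamma')$-kernel good with probability at least $1/2$. Let $\Gamma_k(\gamma)$ be the supremum of all such $\gamma' > 0$, or zero if there are none. Our main result is the following.

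\begin{thm}
\label{thm:main}
There are $c,C > 0$, depending only on $\epsilon_0$ and $\epsilon_1$, such that the following holds for all $0 < \gamma \leq c$. If $k \leq 3$, then $\Gamma_k(\gamma) = 0$. If $4 \leq k \leq \gamma^{-1/3}$, then
\[
\exp\br{-\exp\br{C\gamma^{-1}\log(1/\gamma)}} \ \leq\ \Gamma_k(\gamma) \ \leq\ \exp\br{-\exp\br{c\gamma^{-1/42}}} .
\]
\end{thm}

The three claims are proved in Sections~\ref{sec:four}, \ref{sec:three} and \ref{sec:double}. We write $z = (x,y)$, $v_i(z) = y\Phi_i(x)$ and $Q_i(z,z') = \ip{v_i(z)}{v_i(z')} = yy'K_i(x,x')$, and define $v_\mu$ and $Q_\mu$ in the same way. The vertices of $\Delta_p$ are $e_1,\ldots,e_p$, and $\bar\mu_J$ is the uniform combination on $J \subseteq [p]$. The functions $z \mapsto \ip{w}{v_\mu(z)}$ with $\norm{w} \leq 1$ form the class
\[
\F(\mu) = \Big\{\sum_i \ip{w_i}{v_i} : \sum_i \norm{w_i}^2/\mu_i \leq 1\Big\},
\]
where $w_i = 0$ whenever $\mu_i = 0$. These functions take values in $[-1,1]$. We shall use three facts about them:
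\begin{align}
|\E\bs{\alpha f}|^2 &\leq \textstyle\sum_i\mu_i\norm{\E\bs{\alpha v_i}}^2 && \text{for } f \in \F(\mu) \text{ and bounded } \alpha, \label{eq:cs}\\
(1 - \eta)\F(\mu) + \eta\F(\mu') &\subseteq \F((1 - \eta)\mu + \eta\mu') && \text{for } \eta \in [0,1], \label{eq:mix}\\
\F(\mu) &\subseteq \sqrt{|J|}\,\F(\bar\mu_J) && \text{for } \mu \text{ supported on } J. \label{eq:unif}
\end{align}
They follow, in order, from the Cauchy--Schwarz inequality, the joint convexity of $\norm{w_i}^2/\mu_i$, and the inequality $\mu \leq |J|\bar\mu_J$.

\section{Guarantees for a Rule of Order Four}
\label{sec:four}
Fix $\gamma,\epsilon \in (0,1/2]$. A one-stage learner could run the Frank--Wolfe method \cite{fw,jaggi}. It would weight the points by the derivative $\alpha$ of the loss at its current predictor, and add the kernel that maximizes $\norm{\E\bs{\alpha v_i}}$. A rule of order four has no access to the predictor or to $\alpha$. It will instead prepare for all values of $\alpha$ at once, in three steps.
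\begin{enumerate}
\item We approximate every possible $\alpha$ by a function of bounded norm for one polynomial kernel.
\item We use four-point averages of that kernel to find a short list of base kernels containing an approximate maximizer for each such function.
\item We follow every sequence of choices from these lists, and show that one sequence is a valid run of the Frank--Wolfe method.
\end{enumerate}

\subsection{Step 1}
We smooth the hinge loss to $\ell(t) = \epsilon\ln\br{1 + e^{(1 - t/\gamma)/\epsilon}}$, which satisfies
\begin{equation}
\label{eq:smooth}
\bs{1 - t/\gamma}_+ \leq \ell(t) \leq \bs{1 - t/\gamma}_+ + \epsilon, \qquad 0 \leq \ell''(t) \leq \beta := \frac{1}{\epsilon\gamma^2}.
\end{equation}
Its derivative is the sigmoid $\ell'(t) = -\gamma^{-1}/(1 + e^{(t/\gamma - 1)/\epsilon})$. Representing a sigmoid through a polynomial kernel is an idea of Shalev-Shwartz, Shamir and Sridharan \cite{sss}. We carry it out using a classical theorem of Bernstein.

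\begin{thm}[\cite{trefethen}, Theorem 8.1]
Suppose that a function is analytic, and bounded by $M$ in modulus, inside the ellipse with foci $\pm 1$ whose semi-axes sum to $\rho > 1$. Then its Chebyshev coefficient of index $l$ is at most $2M\rho^{-l}$ in modulus.
\end{thm}

On the strip $|\mathrm{Im}\,t| \leq \epsilon\gamma$, the exponential in $\ell'$ has positive real part, so that $|\ell'| \leq 1/\gamma$. This strip contains the ellipse with $\rho = 1 + \epsilon\gamma$. Truncating the Chebyshev series at degree $d$ therefore causes an error of at most $2\rho^{-d}/(\epsilon\gamma^2)$. For a suitable $d = \Theta\big(\frac{1}{\epsilon\gamma}\log\frac{1}{\epsilon\gamma}\big)$ we get a polynomial $P(t) = \sum_{l=0}^d c_lt^l$ with
\begin{equation}
\label{eq:poly}
|P(t) - \ell'(t)| \leq \epsilon \quad\text{for all } t \in [-1,1].
\end{equation}
The coefficients of the $l$-th Chebyshev polynomial have absolute sum at most $3^l$, by the three-term recurrence. Hence $\sum_l|c_l| \leq 3^{d+1}/\gamma$.

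For $\mu \in \Delta_p$, define a kernel and its feature map by
\[
B_\mu(z,z') = \frac{1}{d+1}\sum_{l=0}^d Q_\mu(z,z')^l, \qquad \Psi_\mu(z) = \frac{1}{\sqrt{d+1}}\bigoplus_{l=0}^d v_\mu(z)^{\otimes l}.
\]
Then $\norm{\Psi_\mu} \leq 1$. For $f = \ip{w}{v_\mu}$ with $\norm{w} \leq 1$, the vector $\theta = \sqrt{d+1}\bigoplus_l c_lw^{\otimes l}$ satisfies
\begin{equation}
\label{eq:theta}
P(f(z)) = \ip{\theta}{\Psi_\mu(z)}, \qquad \norm{\theta} \leq A := \sqrt{d+1}\,3^{d+1}/\gamma.
\end{equation}

\subsection{Step 2}
The only statistics that our rule uses are the four-cycle averages
\[
G_\mu(i,j) = \E\bs{Q_i(z_1,z_2)\,B_\mu(z_2,z_3)\,Q_j(z_3,z_4)\,B_\mu(z_4,z_1)}.
\]
They are determined by the profile of order four. As with four-cycles in quasi-random graphs \cite{cgw}, their role is to control a quadratic form in all directions at once. Define the operators $M_i : w \mapsto \E\bs{\ip{w}{v_i}\Psi_\mu}$ and
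\[
C_i = M_iM_i^* = \E\bs{Q_i(z_1,z_2)\,\Psi_\mu(z_1) \otimes \Psi_\mu(z_2)}.
\]
Their Hilbert--Schmidt inner products are $\ip{C_i}{C_j}_{\HS} = G_\mu(i,j)$, so the rule knows all the distances $\norm{C_i - C_j}_{\HS}$. Put $\tau = (\epsilon/A)^2$. Let $\Net(\mu) \subseteq [p]$ be a maximal set of indices whose pairwise distances exceed $\tau$, chosen greedily in increasing order.

\begin{lem}
\label{lem:net}
We have $|\Net(\mu)| \leq N_0 := (1 + 4/\tau)^{(8/\tau)^4}$. Moreover, every $f \in \F(\mu)$ satisfies
\[
\max_{i \in \Net(\mu)}\norm{\E\bs{P(f)v_i}} \geq \max_{j \in [p]}\norm{\E\bs{P(f)v_j}} - \epsilon.
\]
\end{lem}
\begin{proof}
Let $r = \tau/8$. The operator $\E\bs{\Psi_\mu \otimes \Psi_\mu}$ has trace at most one, so the projection $\Pi$ onto its eigenspaces with eigenvalue above $r^2$ has rank at most $r^{-2}$. For any $g \in L_2(\D)$, the Cauchy--Schwarz inequality gives
\[
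\norm{\E\bs{g\Psi_\mu}}^2 \leq \E g^2, \qquad \norm{(I - \Pi)\E\bs{g\Psi_\mu}}^2 \leq r^2\,\E g^2.
\]
Let $g$ range over the coordinates of $v_i$ in an orthonormal basis and sum. This yields $\norm{M_i}_{\HS} \leq 1$ and $\norm{(I - \Pi)M_i}_{\HS} \leq r$, whence $\norm{C_i - \Pi C_i\Pi}_{\HS} \leq 2r$. The operators $\Pi C_i\Pi$ with $i \in \Net(\mu)$ are therefore $\tau/2$-separated. They lie in the unit ball of a space of dimension at most $r^{-4}$, and comparing volumes proves the first claim.

For $\theta$ as in \eqref{eq:theta} we have $\norm{\E\bs{P(f)v_i}}^2 = \ip{\theta}{C_i\theta}$. By maximality, every $j$ is within distance $\tau$ of some $i \in \Net(\mu)$. The squared norms for $i$ and $j$ then differ by at most $A^2\tau = \epsilon^2$, so the norms differ by at most $\epsilon$.
\end{proof}

\subsection{Step 3}
We can now state the rule. Let $T = \lceil 8\beta/\epsilon\rceil$ and $\eta_t = 2/(t+2)$. Starting from $\MM_0 = \{e_1\}$, form
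\[
\MM_{t+1} = \{(1 - \eta_t)\mu + \eta_te_i : \mu \in \MM_t,\ i \in \Net(\mu)\}, \qquad t = 0,\ldots,T-1.
\]
The rule outputs the union $J$ of the supports of the members of $\MM_T$, together with $\bar\mu_J$. Since $\eta_0 = 1$, we have $|J| \leq TN_0^T$. As $T$ and $1/\tau$ are both $e^{O(d)}$, this is at most $\exp(\exp(O(d)))$.

For the analysis, fix any $\mu^* \in \Delta_p$ and $f^* \in \F(\mu^*)$. We construct $\mu^t \in \MM_t$ and $f_t \in \F(\mu^t)$, beginning with $\mu^0 = e_1$ and $f_0 = 0$. Given these, let $\alpha = P(f_t)$ and let $i$ maximize $\norm{\E\bs{\alpha v_i}}$ over $\Net(\mu^t)$. Choose $g \in \F(e_i)$ with $\E\bs{\alpha g} = -\norm{\E\bs{\alpha v_i}}$. Lemma~\ref{lem:net} and \eqref{eq:cs} give $\E\bs{\alpha g} \leq \E\bs{\alpha f^*} + \epsilon$. Using \eqref{eq:poly} and $|g - f^*| \leq 2$, we get
\[
\E\bs{\ell'(f_t)(g - f^*)} \leq 3\epsilon.
\]
Set $f_{t+1} = (1 - \eta_t)f_t + \eta_tg$ and $\mu^{t+1} = (1 - \eta_t)\mu^t + \eta_te_i$. Then $\mu^{t+1} \in \MM_{t+1}$, and $f_{t+1} \in \F(\mu^{t+1})$ by \eqref{eq:mix}. By the smoothness and convexity of $\ell$,
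\begin{align*}
\E\ell(f_{t+1}) &\leq \E\ell(f_t) + \eta_t\E\bs{\ell'(f_t)(g - f_t)} + 2\beta\eta_t^2\\
&\leq \E\ell(f_t) + \eta_t\br{\E\ell(f^*) - \E\ell(f_t) + 3\epsilon} + 2\beta\eta_t^2.
\end{align*}
Thus $h_t = \E\ell(f_t) - \E\ell(f^*) - 3\epsilon$ obeys $h_{t+1} \leq (1 - \eta_t)h_t + 2\beta\eta_t^2$. Induction gives $h_t \leq 8\beta/(t+2)$ for $t \geq 1$, so $h_T \leq \epsilon$. By \eqref{eq:smooth}, the hinge loss of $f_T$ exceeds that of $f^*$ by at most $5\epsilon$. Since $\mu^T$ is supported on $J$, an application of \eqref{eq:unif} completes the proof of the following oracle inequality.

\begin{thm}
\label{thm:four}
For $\gamma,\epsilon \in (0,1/2]$, any base kernels and any $\D$, the deterministic rule of order four described above outputs a set $J$ with $|J| \leq \exp\exp\big(O\big(\frac{1}{\epsilon\gamma}\log\frac{1}{\epsilon\gamma}\big)\big)$ and
\[
\LL_\D\big(\bar\mu_J,\gamma/\sqrt{|J|}\big) \ \leq\ \inf_{\mathrm{supp}\,\mu \subseteq J}\LL_\D(\mu,\gamma) \ \leq\ \inf_{\mu \in \Delta_p}\LL_\D(\mu,\gamma) + 5\epsilon.
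\]
\end{thm}

Because this holds for every distribution, it holds for the empirical one. As a result the rule needs only polynomially many samples, even though $\tau$ is exponentially small.

\begin{thm}
\label{thm:sample}
Let $p \geq 2$, and run the rule with each $G_\mu(i,j)$ replaced by its average over all $n^4$ quadruples from an i.i.d.\ sample of size $n$. Then $|J|$ obeys the same bound. With probability at least $1 - \delta$, the inequalities of Theorem~\ref{thm:four} hold with $5\epsilon$ replaced by $5\epsilon + O\big(\gamma^{-1}\sqrt{\log(p/\delta)/n}\big)$.
\end{thm}
\begin{proof}
The class $\bigcup_{\mu \in \Delta_p}\F(\mu)$ has empirical Rademacher complexity at most $\sqrt{2e\lceil\log p\rceil/n}$ \cite[Theorem 1]{cmr}. On this class the hinge loss is $(1/\gamma)$-Lipschitz and bounded by $1 + 1/\gamma$. By symmetrization, contraction and McDiarmid's inequality, with probability at least $1 - \delta$ the true and empirical hinge losses differ by $O\big(\gamma^{-1}\sqrt{\log(p/\delta)/n}\big)$ throughout the class. Apply the second inequality of Theorem~\ref{thm:four} to the empirical distribution, transfer both sides to $\D$, and use \eqref{eq:unif}.
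\end{proof}

\section{Limits of Rules of Order Three}
\label{sec:three}
Both of our lower bounds hide the index of the one useful kernel. Call distributions $\D_1,\ldots,\D_p$, for a common family of $p$ kernels, a \emph{$(k,\gamma,\eta)$-hard family} if
\begin{enumerate}
\item[(a)] they all have the same profile of order $k$;
\item[(b)] $K_j$ is $(\eta,\gamma)$-kernel good for $\D_j$, for each $j$;
\item[(c)] $\LL_{\D_j}(\mu,\gamma') \geq 1 - \eta - 2\sqrt{\mu_j}\,\gamma/\gamma'$ for all $j$, all $\mu \in \Delta_p$ and all $\gamma' > 0$.
\end{enumerate}
By (a), the output $\mu$ of a rule of order $k$ has the same law for all members of the family. Some $j$ has $\E\mu_j \leq 1/p$. For this $j$, Markov's inequality and (c) show that with probability at least $3/4$,
\begin{equation}
\label{eq:fail}
\LL_{\D_j}(\mu,\gamma') \geq 1 - \eta - \frac{4\gamma}{\gamma'\sqrt p} \quad\text{for all } \gamma' > 0.
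\end{equation}
So the rule improves on the margin $\gamma/\sqrt p$ of the uniform combination by at most a constant factor. Likewise, a list that omits $j$ supports no combination with loss below $1 - \eta$ at any margin. A rule that lists $j$ with probability $1/2$ for every $\D_j$ must list $p/2$ kernels on average.

To construct such a family, it is enough to give, for each $j$, a law for a tuple $(v_1,\ldots,v_p)$ of vectors in a Euclidean unit ball. We then take an independent uniform label $y$, set $x = (yv_1,\ldots,yv_p)$, and let $K_i$ be the linear kernel on the $i$-th block. These kernels are centered, and the profile is determined by the joint law of the Gram matrices of the $v_i$. To prove (c) we shall exhibit, for each $j$, an event whose indicator $\alpha$ satisfies
\begin{equation}
\label{eq:dual}
\E\alpha \geq 1 - \eta, \qquad \E\bs{\alpha v_i} = 0 \ \text{ for } i \neq j, \qquad \norm{\E\bs{\alpha v_j}} \leq 2\gamma.
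\end{equation}
This suffices because $\E\bs{1 - f/\gamma'}_+ \geq \E\alpha - \E\bs{\alpha f}/\gamma'$, and \eqref{eq:cs} bounds the last term.

\begin{thm}
\label{thm:three}
There is an absolute constant $c > 0$ such that a $(3,\gamma,\eta)$-hard family of size $p$ exists for every $\eta \in (0,1)$, every $0 < \gamma \leq c\eta$ and every $p$.
\end{thm}
\begin{proof}
A point has a cell $\zeta$, a sign $\sigma$, and further signs $\xi_1,\ldots,\xi_p$. Its vectors are $v_i = \sigma\xi_i\mathbf{e}_\zeta$, where the $\mathbf{e}_\zeta$ are orthonormal. The pairs $(\zeta,\sigma) = (\zeta,+1)$ and $(\zeta,-1)$ have probabilities proportional to masses $a_\zeta$ and $a'_\zeta$. Under $\D_j$, the signs $\xi_i$ with $i \neq j$ have mean $1/2$ and are independent of each other and of everything else. The sign $\xi_j$ has mean $b_\zeta$ given $(\zeta,+1)$ and mean $b'_\zeta$ given $(\zeta,-1)$.

Let $m = \lfloor\gamma^{-2}\rfloor$ and $h = C_0\sqrt m$, where $C_0 \geq 1$ is an absolute constant chosen below. There are $m$ \emph{light} cells, each with $a = a' = 1$, $b = 1$ and $b' = -1$. There are four \emph{heavy} cells, numbered $1$ to $4$, whose masses $(a,a')$ are $(h,0)$, $(2h,0)$, $(h,h)$ and $(2h,h)$. For each cell put $X = b^2 - \frac14$, $Y = bb' - \frac14$ and $Z = b'^2 - \frac14$. We choose the means in the heavy cells so that the following five sums over all cells vanish:
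\begin{equation}
\label{eq:five}
\begin{gathered}
\textstyle\sum(a^2X + a'^2Z), \qquad \sum aa'Y,\\
\textstyle\sum(a^3X + a'^3Z), \qquad \sum aa'(aX + a'Z), \qquad \sum aa'(a + a')Y.
\end{gathered}
\end{equation}
To do so, take $b'_3 = b_3$ and treat $b_1,b_2,b_3,b_4,b'_4$ as unknowns. Divide the first two sums by $h^2$ and the other three by $h^3$. The light cells then contribute at most $3/C_0^2$ in absolute value to each sum, and the heavy cells contribute
\[
\begin{gathered}
X_1 + 4X_2 + 2X_3 + 4X_4 + Z_4, \qquad X_3 + 2Y_4,\\
X_1 + 8X_2 + 2X_3 + 8X_4 + Z_4, \qquad 2X_3 + 4X_4 + 2Z_4, \qquad 2X_3 + 6Y_4.
\end{gathered}
\]
This is a fixed map from ${\mathbb R}^5$ to ${\mathbb R}^5$ that vanishes when all unknowns equal $1/2$. At that point $dX = db$, $dZ = db'$ and $dY = (db + db')/2$. The derivative has trivial kernel. Indeed, the second and fifth components force $db_3 = db_4 + db'_4 = 0$, the fourth then forces $db_4 = db'_4 = 0$, and the first and third force $db_1 = db_2 = 0$. By the inverse function theorem there is a solution in $(0,1)^5$ once $C_0$ is large enough.

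We check (a). Take three independent points and let $W$ be the matrix with entries $\sigma^{(u)}\sigma^{(u')}\ind{\zeta^{(u)} = \zeta^{(u')}}$, where superscripts index the points. We claim that $\xi_j^{(1)}\xi_j^{(2)} - \frac14$ has mean zero given any value of $W$ in which points $1$ and $2$ share a cell. If point $3$ is in that cell too, the claim is the vanishing of the third, fourth or fifth sum in \eqref{eq:five}. These correspond to $\sigma^{(1)} = \sigma^{(2)} = \sigma^{(3)}$, to $\sigma^{(1)} = \sigma^{(2)} \neq \sigma^{(3)}$, and to either pattern with $\sigma^{(1)} \neq \sigma^{(2)}$. The first two sums give the same statement with point $3$ unrestricted, so subtraction handles the case where it lies in another cell. The other two pairs of points are symmetric.

The joint law of the three pairwise products of three signs is determined by their means, since these products are all the nontrivial characters of a group of order four. Hence, given $W$, the Gram matrix of $v_j$ has the same law as it would with independent signs of mean $1/2$. Given $W$, the $p$ Gram matrices are thus independent with a common law that does not depend on $j$. This proves (a).

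For small $c$ we have $\gamma \leq m^{-1/2} \leq 2\gamma$, and the heavy cells have probability at most $4h/m \leq 8C_0\gamma \leq \eta$. On light cells $v_j = \mathbf{e}_\zeta$. The unit vector $m^{-1/2}\sum_{\zeta \text{ light}}\mathbf{e}_\zeta$ therefore has loss $0$ on light cells and loss $1$ on heavy ones, which gives (b). Finally, let $\alpha$ indicate the light cells. There $\sigma$ is uniform and independent of $(\zeta,\xi_i)$ for $i \neq j$, so $\E\bs{\alpha v_i} = 0$. Also $\norm{\E\bs{\alpha v_j}} \leq m^{-1/2}$. This is \eqref{eq:dual}.
\end{proof}

\section{Necessity of a Doubly Exponential Loss}
\label{sec:double}
Theorem~\ref{thm:four} rules out arbitrarily large hard families once $k \geq 4$ and $\eta < 1/2$. We now construct families of doubly exponential size. Fix $k \geq 1$, an integer $L \geq 2$, a number $\eta \in (0,1)$ and a prime $q \in [L,2L]$. Kernels and distributions will be indexed by vectors $i,j \in \Fq^{2^L}$.

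The distribution $\D_j$ stores an encoding of $j$, and the kernel $K_i$ imposes linear inequalities asserting that the stored word encodes $i$. To obtain \eqref{eq:dual}, all the wrong kernels must fail by \emph{exactly} the same amount. There are three steps.
\begin{enumerate}
\item We give a code in which the distance between distinct words is a constant plus terms that nonnegative features can offset.
\item We store exponentially many bits in polynomially many dimensions, so that linear inequalities can test them but no $k$ points reveal them.
\item We combine the two and verify (a), (b) and \eqref{eq:dual}.
\end{enumerate}

\subsection{Step 1}
Let $R \subset \Fq^2$ contain one nonzero vector from each of the $q + 1$ lines through the origin. Regard a vector $z \in \Fq^{2^l}$ with $l \geq 1$ as a matrix with two columns. For $r \in R$, the product $zr$ lies in $\Fq^{2^{l-1}}$. For $z \in \Fq^{2^L}$ and $r = (r_1,\ldots,r_t) \in R^t$, let $z[r] \in \Fq^{2^{L-t}}$ be the result of applying this operation with $r_1,\ldots,r_t$ in turn. The map $z \mapsto z[r]$ is linear, and we encode $z$ by the symbols $(z[r])_{r \in R^L}$.

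A two-column matrix of rank one annihilates exactly one element of $R$, and one of rank two annihilates none. With $\lambda = q/(q+1)$, this gives
\[
\Pr_{r \in R}\bs{zr \neq 0} = \lambda\,\ind{z \neq 0} + (1 - \lambda)\,\ind{\mathrm{rank}\,z = 2}.
\]
Let $H$ be a uniformly random matrix over $\Fq$ with two rows and the appropriate number of columns. If $z$ has rank two, then $Hz$ is a uniform $2 \times 2$ matrix. Hence $\Pr\bs{\det(Hz) \neq 0} = \kappa\,\ind{\mathrm{rank}\,z = 2}$, where $\kappa = (1 - q^{-1})(1 - q^{-2}) \geq 3/8$. Iterating the previous display, we obtain for every $z \in \Fq^{2^L}$ that
\begin{equation}
\label{eq:code}
\Pr_{r \in R^L}\bs{z[r] \neq 0} = \lambda^L\,\ind{z \neq 0} + \sum_{t=0}^{L-1}a_t\Pr_{r \in R^t,\,H}\bs{\det(Hz[r]) \neq 0},
\end{equation}
where $a_t = (1 - \lambda)\lambda^{L-1-t}/\kappa$. We have $\lambda^L \geq 1/e$ and $\sum_ta_t \leq 3$.

Identity \eqref{eq:code} is the usual induction for the Schwartz--Zippel lemma \cite{schwartz,zippel} with its slack made explicit. Nonnegative factorizations of a distance or a witness count minus a constant also appear in extension complexity \cite{gjw,hrubes}, and that work suggested this use of it.

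\subsection{Step 2}
Call a pair $(r,b) \in R^L \times \Fq$ a \emph{position}. There are $M = q(q+1)^L$ positions. Put $s = 8k\lceil 1 + \ln M\rceil = O(kL\log L)$.

\begin{lem}
\label{lem:sets}
There are sets $S_{r,b} \subset [2s]$ of size $s$, one for each position, with the following property. Given at most $k$ distinct positions, a prescribed sign for each, and a set $U \subset [2s]$ with $|U| \leq 2k$, there is an $\omega \in \{\pm 1\}^{2s}$ that equals $1$ on $U$ and whose product over each of the given sets $S_{r,b}$ is the prescribed sign.
\end{lem}
\begin{proof}
Identify $[2s]$ with $[s] \times \{0,1\}$, and let the sets be the graphs of independent uniform functions from $[s]$ to $\{0,1\}$. For any nonempty collection of positions, the sum modulo $2$ of their indicator vectors is uniformly distributed on the coordinates $[s] \times \{1\}$. By Hoeffding's inequality, it has weight at most $s/4$ with probability at most $e^{-s/8} < M^{-k}$. There are at most $M^k$ nonempty collections of size at most $k$. So for some choice of the sets, all these sums have weight above $s/4 \geq 2k$. Any $k$ or fewer of the indicator vectors then remain linearly independent modulo $2$ after the coordinates in $U$ are deleted. The linear system for $\omega$ is therefore solvable.
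\end{proof}

The bit at a position will be the product of a random sign vector $\xi \in \{\pm 1\}^S$, where $S = S_{r,b}$. We test it with a square, in the manner of the gap inequalities for the cut polytope \cite{gap}. Work with $2s \times 2s$ real matrices under the Frobenius inner product. Let $E_{uu'}$ be the matrix units and $\one$ the all-ones matrix, and put
\[
\phi(\xi) = \sum_{u,u' \in S,\ u \neq u'}\xi_u\xi_{u'}E_{uu'}, \qquad\text{so that}\qquad \ip{\one}{\phi(\xi)} + s = \Big(\sum_{u \in S}\xi_u\Big)^2.
\]
Since $4$ divides $s$, we have the following two facts.
\begin{itemize}
\item If $\prod_u\xi_u = -1$, then $\sum_u\xi_u \equiv 2 \pmod 4$, so the square is at least $4$.
\item If $\xi$ is uniform subject to $\prod_u\xi_u = 1$, then $\sum_u\xi_u = 0$ with probability $\pi_s = 2^{1-s}\binom{s}{s/2} \geq s^{-1/2}$. Given this event, symmetry yields $\E\bs{\xi_u\xi_{u'}} = -1/(s-1)$ for $u \neq u'$.
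\end{itemize}

\subsection{Step 3}
A point of $\D_j$ consists of a matrix $\phi$, shared by all the kernels, and a real number $g_i$ for each index $i$. It is of one of the following kinds, chosen with probability proportional to the stated mass. Unless stated otherwise, the choices within a kind are uniform and independent. We also declare some points \emph{active}; these will form the event in \eqref{eq:dual}.
\begin{itemize}
\item \emph{Test points}, of mass $q/\pi_s$. Choose a position $(r,b)$. Choose $\xi \in \{\pm 1\}^{S_{r,b}}$ uniformly subject to having product $1$ if $j[r] = b$, and product $-1$ otherwise. Set $\phi = \phi(\xi)$ and $g_i = s - 4\,\ind{i[r] \neq b}$. The point is active if $j[r] = b$ and $\sum_u\xi_u = 0$.
\item \emph{Anchor points}, of mass $q$. Choose a position $(r,b)$ and an ordered pair $u \neq u'$ in $S_{r,b}$. Set $\phi = sE_{uu'}$ and $g_i = -s$. The point is active if $j[r] = b$.
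\item \emph{Rank points of level $t$}, of mass $4a_tq^4$, for $t = 0,\ldots,L-1$. Choose $r \in R^t$, a matrix $H$ as in \eqref{eq:code}, and $B \in \Fq^{2 \times 2}$. Set $\phi = 0$ and $g_i = \ind{\det(Hi[r] - B) \neq 0}$. The point is active if $B = Hj[r]$.
\item \emph{Bulk points}, of mass $\Lambda/\eta$, where $\Lambda$ is the total mass of the preceding kinds. Set $\phi = 0$ and $g_i = 0$. These points are always active.\footnote{A heavy atom lying at the margin is also used in \cite{dagan}.}
\end{itemize}
We have $\Lambda = O(L\sqrt s + L^4) = O(L^4\sqrt k)$. The active test points and the active anchor points have mass $1$ each, and the active rank points of level $t$ have mass $4a_t$. The total active mass is thus $\Lambda' = \Lambda/\eta + 2 + 4\sum_ta_t$. Let $\delta = 4\lambda^L/\Lambda' \leq 1$, and define
\[
v_i = \frac{1}{2s}\br{\frac{g_i + \delta}{2s},\ \phi}, \qquad \gamma_0 = \frac{\delta}{4\sqrt 2\,s^2} = \Omega\br{\frac{\eta}{k^{5/2}L^7}}.
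\]
Since $|g_i| \leq s$ and $\norm{\phi} \leq s$, these vectors lie in the unit ball.

\paragraph{The profiles agree.} Draw $k$ points and condition on their kinds and on all their choices other than the sign vectors $\xi$. The law of this information does not depend on $j$. It determines every $g_i$, and it determines $\phi$ except at the test points. Fix two indices $j$ and $j'$, and let $U$ consist of the coordinates $u,u'$ of the sampled anchors. By Lemma~\ref{lem:sets}, there is an $\omega$ equal to $1$ on $U$ whose product over each sampled test set $S_{r,b}$ is the ratio of the products that $\D_j$ and $\D_{j'}$ prescribe there.

The map $\phi \mapsto \mathrm{diag}(\omega)\,\phi\,\mathrm{diag}(\omega)$ is an isometry. It fixes the sampled anchors and sends $\phi(\xi)$ to $\phi(\omega\xi)$, where the product is taken coordinatewise. It therefore carries the conditional law of the $k$ points under $\D_j$ to that under $\D_{j'}$, while preserving all the Gram matrices. This proves (a). Hiding a parity behind sign changes is a device familiar from \cite{cfi}.

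\paragraph{The right kernel is good.} For the unit vector $w = (2s,\one)/(2\sqrt 2\,s)$ we have
\[
\ip{w}{v_j} = \frac{g_j + \ip{\one}{\phi} + \delta}{4\sqrt 2\,s^2}.
\]
At a test point, $g_j + \ip{\one}{\phi} = (\sum_u\xi_u)^2 - 4\,\ind{j[r] \neq b}$, which is nonnegative by Step 2. The same quantity is zero at anchor and bulk points, and is nonnegative at rank points. Hence $K_j$ is $(0,\gamma_0)$-kernel good for $\D_j$, which gives (b).

\paragraph{The wrong kernels cancel.} We integrate over the active points, using the unnormalized masses. Among the active points of each kind, $r$ and (where present) $H$ are still uniform. Given $r \in R^L$, the matrix $\phi$ has mean $-\frac{1}{s-1}\sum_{u \neq u'}E_{uu'}$ over active test points, the sum ranging over $S_{r,j[r]}$. Over active anchors it has the opposite mean. So the integral of $\phi$ is zero. By \eqref{eq:code} with $z = i - j$, the integral of $g_i$ is
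\[
\Big(s - 4\Pr_{r \in R^L}\bs{z[r] \neq 0}\Big) - s + 4\sum_{t=0}^{L-1}a_t\Pr_{r \in R^t,\,H}\bs{\det(Hz[r]) \neq 0} = -4\lambda^L\,\ind{i \neq j}.
\]
The integral of the constant $\delta$ is $\delta\Lambda' = 4\lambda^L$. If $\alpha$ indicates the active points, it follows that $\E\bs{\alpha v_i} = 0$ for $i \neq j$, and that $\norm{\E\bs{\alpha v_j}} = \delta\,\E\alpha/(4s^2) \leq \sqrt 2\,\gamma_0$. The bulk points alone give $\E\alpha \geq 1/(1 + \eta) \geq 1 - \eta$. This is \eqref{eq:dual}.

\medskip
Multiplying all the vectors by $\gamma/\gamma_0$ gives any smaller margin $\gamma$. Discarding indices gives any smaller number of kernels. We arrive at the following result.

\begin{thm}
\label{thm:double}
There is an absolute constant $c > 0$ such that, for all $k \geq 1$, $L \geq 2$ and $\eta \in (0,1)$, a $(k,\gamma,\eta)$-hard family of size $p$ exists whenever
\[
p \leq 2^{2^L} \qquad\text{and}\qquad 0 < \gamma \leq \frac{c\,\eta}{k^{5/2}L^7}.
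\]
In this family $K_j$ separates $\D_j$ at margin $\gamma$ with zero loss.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound on $\Gamma_k(\gamma)$ for $k \geq 4$ is Theorem~\ref{thm:four} with $\epsilon = (\epsilon_1 - \epsilon_0)/5$. For the other claims, take $\eta = \min\{\epsilon_0,(1 - \epsilon_1)/2\}$. Suppose that order $k$ converts $\gamma$ to $\gamma'$, and that a $(k,\gamma,\eta)$-hard family of size $p$ exists. The event that the rule succeeds must intersect the event \eqref{eq:fail}, and so
\[
\gamma' \leq \frac{8\gamma}{(1 - \epsilon_1)\sqrt p}.
\]
For $k \leq 3$, Theorem~\ref{thm:three} lets $p$ tend to infinity. For $k \leq \gamma^{-1/3}$, Theorem~\ref{thm:double} allows $p = 2^{2^L}$ with $L = \lfloor(c\eta\gamma^{-1/6})^{1/7}\rfloor = \Theta(\gamma^{-1/42})$.
\end{proof}

\section{Discussion on the Scope of the Guarantees}
The question in \cite{kar} had two parts. The analysis of TS-MKL cannot be adapted to give a margin independent of $p$ under kernel goodness, and by Theorem~\ref{thm:three} no other loss or regularizer in the K-space would help. The algorithm can be adapted, by passing from pairs to quadruples. The resulting rule is not practical, and Theorem~\ref{thm:double} shows that its cost is inherent. For fixed $k \geq 4$ and fixed loss levels, the margin $\gamma/\sqrt p$ of the uniform combination is optimal up to a constant factor as long as $\log\log p \leq c\gamma^{-1/7}$. Once $\log\log p \geq C\gamma^{-1}\log(1/\gamma)$, the four-point rule does better, by a factor that grows without bound in $p$.

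The lower bounds concern population criteria, that is, the objectives to which the empirical criteria of \cite{alignment,centered,two-stage} converge. They do not constrain a method that learns a weight for each point, as the weighted notion of goodness discussed in \cite{kar} would require. Nor do they constrain tuples of size $\Theta((\epsilon\gamma)^{-2})$. On such a tuple the optimal hinge loss already estimates $\LL_\D(\mu,\gamma)$ to within $\epsilon$ in expectation, and the first stage is in effect training classifiers.

The second exponential depends on the loss. For the square loss $(1 - t/\gamma)^2$ the derivative is linear, so Section~\ref{sec:four} applies with $d = 1$ and gives a list of size $\exp(\mathrm{poly}(1/(\epsilon\gamma)))$. For the misclassification rate, the family of Theorem~\ref{thm:three} still shows that a list omitting $K_j$ errs on at least half of the light mass. Theorem~\ref{thm:double}, however, is a statement about kernel goodness in hinge loss, and we do not know whether it has an analogue for the misclassification rate. It also remains open to find the exponent between $1/7$ and $1$ at fixed order, and the order between $\gamma^{-1/3}$ and $\gamma^{-2}$ at which the doubly exponential loss ends.

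\end{document}
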